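# The price of varying denominators in the method of analytic centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the iterations that Nemirovski's long-step method of analytic centers spends, once it is close to its path, on a well-posed fractional problem $\min\{t\mid tB(x)-A(x)\in H,\ B(x)\in K,\ x\in G\}$. Let $\vartheta_H,\vartheta_K\le\vartheta$ be the parameters of the three barriers, $\Theta\ge2$ the condition number of the denominators, and $L=\ln(\Theta/\varepsilon)$. The known bound is $O(\sqrt{\vartheta(\vartheta_H+\vartheta_K)}\,L)$. We show that the line search of the method removes $\vartheta_H$. The remaining $\sqrt{\vartheta\vartheta_K}$ iterations per accuracy digit can be necessary for all digits and all admissible stepsizes, even when every denominator stays between $1/2$ and $3/2$. Reweighting the barrier of the denominators gives $O(\sqrt{\vartheta L(L+\vartheta_K\ln\Theta)})$ iterations, and for $\vartheta_K^2\le\Theta\le1/\varepsilon$ no fixed weight does better in the worst case. The lower bounds assume $\vartheta_K\ge8$. They match the upper bounds up to a constant if $\vartheta_H\ge C_0\vartheta_K\ln^2\vartheta_K$, and up to a factor $\ln\vartheta_K$ if $\vartheta_H\ge C_0\vartheta_K$, where $C_0$ is a large constant.

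*Keywords:* Fractional programming; Analytic centers; Long steps; Lower complexity bounds

## 1. Introduction

We study the cost of solving the fractional problem
$$(\mathrm P)\qquad \min\{t\mid tB(x)-A(x)\in H,\ B(x)\in K,\ x\in G\}$$
by the method of analytic centers. The setting is that of Nemirovski [8]:

- $A(x)$ and the vector of *denominators* $B(x)=\beta x+B(0)$ are affine maps $\mathbb R^n\to\mathbb R^m$;
- $H$ is a line-free closed convex domain, $K$ is a closed convex cone with interior points, and $H+K=H$;
- $G$ is a closed convex domain.

The method uses self-concordant barriers $\Phi_H$, $F_K$, $F_G$ for $H$, $G_K=\{x\mid B(x)\in K\}$ and $G$. Their parameters are $\vartheta_H$, $\vartheta_K$, $\vartheta$, the last being raised, if necessary, to dominate the other two. Often $\vartheta_K$ is much smaller than $\vartheta_H$.

**Example 1** (*Maximum of $m$ ratios*). For $H=K=\mathbb R^m_+$, the objective is $\max_iA_i(x)/B_i(x)$. Here $\vartheta_H=m$, while only distinct nonconstant denominators contribute to $\vartheta_K$. With constant denominators the problem is convex and we may take $\vartheta_K=1$.

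**Example 2** (*Decay rate of a polytopic system* [3]). Minimize $t$ subject to $A_i^{\mathrm T}X+XA_i\preceq tX$, $i=1,\dots,q$, over positive semidefinite $l\times l$ matrices $X$ of unit trace. Here $\vartheta=\vartheta_H=ql$ and $\vartheta_K=l$.

The method follows, as $t$ decreases, the minimizer of
$$\frac{\vartheta}{\vartheta_H}\Phi_H(tB(x)-A(x))+\Omega F_K(x)+F_G(x).$$
Boyd and El Ghaoui [3] proposed a method of this type for generalized eigenvalues. Polynomial bounds are due to Ye [15], Freund and Jarre [5] and Nemirovski [7]; a projective alternative is given in [10]. The long-step version [8] takes $\Omega=\vartheta/\vartheta_K$ and finds its steps by a line search with a duality-based test. Its main phase reaches relative accuracy $\varepsilon$ in
$$O(1)\sqrt{\vartheta(\vartheta_H+\vartheta_K)}\;L,\qquad L=\ln(\Theta/\varepsilon),\tag{1}$$
iterations, where $\Theta\ge2$ compares the initial denominators with the optimal ones. To our knowledge this is still the best published bound for the method.

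The bound (1) is the same with and without the line search, and it can exceed the convex bound $\sqrt\vartheta L$ by a factor of order $\sqrt\vartheta$. *How much of this loss do the long steps recover?* On a well-posed problem the denominators stay away from the boundary of $K$ along the path, so one might expect that eventually they recover all of it. We show that they recover the part due to $\vartheta_H$, and in general no more.

For well-posed problems and every weight $1\le\Omega\le\vartheta$, the main phase with line search takes $O(1)\mathcal N(\Omega)$ iterations (Theorem 8), where
$$\mathcal N(\Omega)=\frac{\vartheta}{\sqrt\Omega}\,L+\sqrt\Omega\,\vartheta_K\ln\Theta .\tag{2}$$
For the unchanged method of [8] this is $O(1)\sqrt{\vartheta\vartheta_K}\,L$. In Example 2 the factor $ql$ becomes $\sqrt q\,l$.

Our main result is the converse (Theorem 9 and Corollary 10). Let $\vartheta_K\ge8$ and $\vartheta_H\ge C_0\vartheta_K\ln^2\vartheta_K$.

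- There is a problem with all denominators in $[\frac12,\frac32]$ on which the method of [8] needs order $\sqrt{\vartheta\vartheta_K}\ln(1/\varepsilon)$ iterations for every $\varepsilon\le\frac12$, whatever admissible stepsizes it takes. This can be of order $\vartheta/\ln\vartheta$ per digit.
- If $\vartheta_K^2\le\Theta\le1/\varepsilon$, then (2) is the true worst-case order for each weight in $[\vartheta/\vartheta_K,\vartheta]$. Moreover, a single problem requires order $\sqrt{\vartheta L(L+\vartheta_K\ln\Theta)}$ iterations, which is the order of the minimum of (2), for every $\Omega\ge1$.

These lower bounds concern the method. They do not apply to bisection in $t$ (see, e.g., [13]), which solves about $\ln(1/\varepsilon)$ convex problems and so trades the dependence on $\vartheta_K$ for a second logarithm.

Several tools are borrowed. Counting steps by Riemannian length follows Nesterov and Todd [12]. Bounding the length by the increment of the barrier, through the Cauchy–Schwarz inequality, follows Nesterov and Nemirovski [11], who treat convex problems. For linear programming, lower bounds on long-step methods are given in [1,4,14]. As in [4], we use heavily weighted constraints to press the path against the boundary. Lemma 3 is a hyperbolic version of the folding of Ben-Tal and Nemirovski [2].

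Section 2 lists the required facts on barriers, and Section 3 describes the method. Section 4 constructs the slow problems. Section 5 states four propositions, proved in the Appendix, from which Section 6 derives the complexity bounds.

## 2. Self-concordant functions and barriers

Let $F$ be a strongly self-concordant function with nondegenerate Hessian. Write $\|d\|_u=(d^{\mathrm T}F''(u)d)^{1/2}$, let $\|\cdot\|^*_u$ be the dual norm, and put $\lambda(F,u)=\|F'(u)\|_u^*$. We abbreviate "$\vartheta$-self-concordant barrier" to $\vartheta$-s.-c.b. Unless another source is named, the following facts are from [9, Chapter 2].

**P.1.** If $r=\|u'-u\|_u<1$, then $u'\in\operatorname{Dom}F$, the norms $\|\cdot\|_u$ and $\|\cdot\|_{u'}$ agree within a factor $(1-r)^{-1}$, and
$$\|F'(u')-F'(u)\|^*_u\le\frac r{1-r},\qquad F(u')\le F(u)+F'(u)^{\mathrm T}(u'-u)+\rho(r),$$
where $\rho(r)=-\ln(1-r)-r$. The Legendre transform $F_*$ is strongly self-concordant, with Hessian $F''(u)^{-1}$ at $F'(u)$.

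**P.2.** Let $u_*$ minimize $F$ and let $\kappa\le0.2$. If $\lambda(F,u)\le\kappa$, then $F(u)-F(u_*)\le1$ and $\|u-u_*\|_{u_*}\le\frac12$. From any $u$, the damped Newton method achieves $\lambda\le\kappa$ in $O(1)(F(u)-F(u_*)+\ln\ln(1/\kappa))$ steps.

**P.3.** If $F$ is a s.-c.b. and $d$ is a recession direction of its domain, then $\|d\|_u\le-F'(u)^{\mathrm T}d$.

**P.4.** If $F$ is a $\vartheta$-s.-c.b., $u\in\operatorname{Dom}F$, $u'\in\operatorname{cl}\operatorname{Dom}F$ and $0<q\le1$, then
$$F'(u)^{\mathrm T}(u'-u)\le\vartheta,\qquad F(qu+(1-q)u')\le F(u)+\vartheta\ln(1/q).$$

**P.5.** Barriers may be composed with affine maps and added with weights $\ge1$; the parameters add with the same weights. If $\varphi$ is concave quadratic or affine, $-\ln\varphi$ is a 1-s.-c.b. Every convex body in $\mathbb R^3$ has a 3-s.-c.b. [6].

## 3. The path of analytic centers and the long-step scheme

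### 3.1. Assumptions and notation

We make the assumptions of [8].

**A.** $D=G\cap G_K$ is compact and has an interior point at which $B(x)\in\operatorname{int}K$.

**B.** $\Phi_H,F_K,F_G$ are s.-c.b.'s with parameters $\vartheta_H,\vartheta_K,\vartheta$, and $\vartheta\ge\max\{\vartheta_H,\vartheta_K,10\}$.

**C.** $F_K(x)=\Phi_K(\pi_Kx+p_K)$ and $F_G(x)=\Phi_G(\pi_Gx+p_G)$, where $\Phi_K,\Phi_G$ are s.-c.b.'s for line-free domains, with parameters $\vartheta_K,\vartheta$. To run the test of Section 3.3, one must be able to evaluate the Legendre transforms of $\Phi_H,\Phi_K,\Phi_G$.

**D** (*well-posedness*). (P) has an optimal solution $(t^*,x^*)$ with $B(x^*)\in\operatorname{int}K$.

Put $\Omega_H=\vartheta/\vartheta_H$, fix a weight $\Omega\ge1$, and let
$$F_t(x)=\Omega_H\Phi_H(tB(x)-A(x))+\Omega F_K(x)+F_G(x)-\vartheta\ln(c_0-c^{\mathrm T}x).$$
The last term is the redundant cut left by the initial phase of [8]. We only need $c^{\mathrm T}x^*\le c_0$, and we allow $c=0$, $c_0=1$.

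We start from $t^0>t^*$ with $\operatorname{Dom}F_{t^0}\ne\emptyset$, and put $T=t^0-t^*$. For $t^*<t\le t^0$ the function $F_t$ has a unique minimizer $x(t)$; its domain is shown to be nonempty in the proof of Proposition 5. Let $f(t)=F_t(x(t))$, and call $F_t(x)-f(t)$ the *residual* of the pair $(t,x)$.

Let $\Theta\ge2$ satisfy
$$\Theta B(x^*)-B(x(t^0))\in K.$$
We call $\Theta$ *uniform* if $x(t^0)$ can be replaced here by every point of $D$. A uniform $\Theta$ is valid for all weights.

### 3.2. Updating scheme

Fix $\kappa\in(0,0.2]$ and $\hat\kappa\ge7$. A pair $(t,x)$ is *close* to the path if $\lambda(F_t,x)\le\kappa$. Given such a pair and a stepsize $\delta\ge0$, put
$$\dot x=-[\nabla^2F_t(x)]^{-1}\partial_t\nabla F_t(x),\qquad \Delta x=-[\nabla^2F_t(x)]^{-1}\nabla F_t(x)-\delta\dot x .$$
The *forecast* is $(t-\delta,x+\Delta x)$. Thus the first-order Taylor expansion of $\nabla F$ about $(t,x)$ vanishes at the forecast.

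The stepsize is *admissible* if the forecast is strictly feasible and has residual at most $\hat\kappa$; this is rule $\mathcal R$ of [8]. Damped Newton steps then restore closeness, and by P.2 their number is $O(1)(\hat\kappa+\ln\ln(1/\kappa))$.

A *run* is a sequence of such iterations with admissible stepsizes, starting from a close pair with $t=t^0$. It reaches *accuracy* $\varepsilon\in(0,1)$ when $t\le t^*+\varepsilon T$.

### 3.3. Acceptability test

Write $F_t(x)=\mathcal F(U(t,x))$, where
$$U(t,x)=(tB(x)-A(x);\ \pi_Kx+p_K;\ \pi_Gx+p_G;\ c_0-c^{\mathrm T}x)$$
and $\mathcal F$ is the weighted sum of the four barriers. The partial derivatives of $U$ are denoted $U_x$, $U_t=(B(x);0;0;0)$ and $U_{tx}d=(\beta d;0;0;0)$. Let $\Pi d=(0;\pi_Kd;\pi_Gd;0)$ and $Q=\Pi^{\mathrm T}\mathcal F''\Pi$, which is positive definite by A. With all derivatives taken at the current pair, set
$$\Delta u=U_x\Delta x-\delta U_t,\qquad \Delta s=\mathcal F''\Delta u,$$
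$$u^+=U(t-\delta,x+\Delta x),\qquad s^+=\mathcal F'+\Delta s+\delta\,\mathcal F''\Pi Q^{-1}U_{tx}^{\mathrm T}\Delta s .$$
The test of [8] *accepts* $\delta$ if
$$\mathcal F(u^+)+\mathcal F_*(s^+)-(s^+)^{\mathrm T}u^+\le\hat\kappa .\tag{3}$$
Accepted stepsizes are admissible [8, Lemma 7 and Proposition 8]; the proofs there do not depend on the value of $\Omega$.

A run is a *long-step run* if each stepsize is accepted and is at least half the infimum of the rejected ones. Taking the largest accepted stepsize, as suggested in [8, Remark 13], gives such a run. So does doubling an accepted stepsize until the next doubling is rejected.

## 4. A family of slow problems

From now on $C$ denotes positive constants depending only on $\hat\kappa$. The constant $C_0\ge1000$ also depends only on $\hat\kappa$; it is chosen last, large with respect to the others.

The data are an even $N\ge2$, integers $k\ge0$ and $m$, and numbers $\vartheta,\Theta$ with
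$$C_0(N\ln^2N+k)\le m\le\vartheta,\qquad \Theta\ge\max\{2,64k^2\}.\tag{4}$$
We take $H=K=\mathbb R^m_+$ with the logarithmic barrier, so that $\vartheta_H=m$. We take $t^0=1$ and no cut. Put
$$w=\vartheta/N,\qquad h=240/N,\qquad \zeta_j=e^{-jh}.$$

For $J\in\mathbb N\cup\{\infty\}$ and $0\le i<N$, let $P_i$ be the convex body of all $(a,\xi,z)$ with $0\le a\le2$, $|\xi|\le1$, $z\ge0$ and
$$a+\zeta_j^2(1-\xi)\ge2\zeta_jz\qquad(0\le j<JN,\ \ j\equiv i \bmod N).\tag{5}$$
The planes (5) are tangent to the cone $a(1-\xi)\ge z^2$, and the $N$ bodies take the tangents in turn. We give $P_i$ a barrier $\Psi_i$ with parameter $\theta$ in one of two ways.

- *Infinite version.* $J=\infty$, and $\theta=3$ by P.5.
- *Explicit version.* $J=2^\mu$ with $\mu=\lfloor w/(1000\ln^2N)\rfloor$. Here $\Psi_i$ is the logarithmic barrier of the polytope in the next lemma, whose extra variables are added to the problem, and $\theta=2\mu+6$.

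**Lemma 3.** *For $J=2^\mu$, the body $P_i$ is a projection of a full-dimensional polytope given by $2\mu+6$ inequalities.*

**Proof.** For a finite $S\subset\mathbb R$ let $g_S(p,q)=\min_{s\in S}(pe^{-s}+qe^s)$. System (5) reads $2z\le g_S(1-\xi,a)$, where $S$ is an arithmetic progression of $2^\mu$ terms. Rescaling $p$ and $q$ translates $S$, so we may assume $S=S'\cup(-S')$ with $S'\subset(0,\infty)$. Then
$$g_S(p,q)=\min_{s\in S'}\big[(p+q)\cosh s-|p-q|\sinh s\big].$$
Hence $2z\le g_S(p,q)$ if and only if some $\omega\ge|p-q|$ satisfies $2z\le g_{S'}(\frac{p+q+\omega}2,\frac{p+q-\omega}2)$. This halves the progression at the cost of one variable and two inequalities, and it preserves boundedness and strict feasibility. After $\mu$ such steps one inequality remains, besides the five bounds. □

In both versions (4) gives
$$\theta+2\Omega_H\le\frac{w}{100\ln^2N}.\tag{6}$$

The problem consists of three independent blocks. For each we list the ratios $A_i/B_i$ and the terms of $F_K$ and $F_G$. The set $G$ is the closure of the domain of $F_G$.

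**The ratchet** has variables $z_0,z_1$ and $a_i,\xi_i,r_i$ for $0\le i<N$. Its ratios are $a_i/(1+\xi_i)$ and $0/(1-\xi_i)$. It contributes $-\sum_i\ln(1-\xi_i^2)$ to $F_K$, and to $F_G$ it contributes
$$-\frac\vartheta8\ln(z_0z_1)+\sum_i\Big[\Psi_i(a_i,\xi_i,z_{i\bmod2})-\ln(r_i-\xi_i^2)-\frac w8\ln\big(\tfrac14-r_i\big)\Big].$$

**The cliffs** have variables $b_l,p'_l,r'_l$ for $1\le l\le k$. With $t_l=1-\frac{l-1}{2k}$, their ratios are
$$\frac{t_lb_l-2/\Theta}{b_l},\qquad\frac0{b_l-r'_l},\qquad\frac0{p'_l}.$$
Cliff $l$ contributes $-\ln b_l-\ln(b_l-r'_l)-\ln p'_l$ to $F_K$ and $-\ln(r'_l-p_l'^2)-\ln(1-b_l)$ to $F_G$.

**The clock** has variables $p,r$. The remaining $m-2N-3k\ge m/2$ ratios all equal $r/1$. It contributes $-\ln(r-p^2)-\ln(2-r)-\frac\vartheta8\ln p$ to $F_G$.

By P.5, $F_K$ has parameter $N+3k$, and $F_G$ has parameter $\vartheta/2+N(\theta+1)+2k+2\le\vartheta-1$. The set $D$ is compact, and the problem is strictly feasible at $t=1$. The optimal value is $0$. It is attained with the listed ratchet and clock variables at zero, $b_l=2/\Theta$ and $p'_l=r'_l=1/\Theta$. For this solution assumption D holds and $\Theta$ is uniform.

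If $k=0$, all denominators lie in $[\frac12,\frac32]$ on $D$. In the explicit version every constraint is linear or convex quadratic, and every barrier is a weighted logarithmic one.

To see how the ratchet works, write $t=e^{-2\tau}$ and $u_j=jh-\tau$. For $i\equiv j \bmod N$, combining (5) with $a_i\le t(1+\xi_i)$ gives
$$z_{i\bmod2}/\sqrt t\le\cosh u_j+\xi_i\sinh u_j .\tag{7}$$
The heavy weight on $z_0,z_1$ rewards giving $\xi_i$ the sign of $u_j$. So whenever $\tau$ passes a *knot* $jh$, one denominator swings. It then has a constant number of digits in which to return before its next turn.

## 5. Main propositions

At a strictly feasible pair $(t,x)$ define
$$y=-\Omega_H\Phi_H'(tB(x)-A(x)),\qquad M=y^{\mathrm T}B(x),\qquad g=M/\sqrt\Omega,\qquad v=\|U_t+U_x\dot x\|,$$
where $\|\cdot\|$ is the norm given by $\mathcal F''(U(t,x))$. On the path we write $M(t),g(t),v(t)$. Then $f'(t)=-M(t)$, and $v(t)$ is the speed of the curve $U(t,x(t))$ in the metric of $\mathcal F$.

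The first two propositions hold for every problem satisfying A–D.

**Proposition 4** (Progress of a long step). *Each iteration $t\mapsto t-\delta$ of a long-step run satisfies $\int_{t-\delta}^t(v+g)\ge1/320$.*

**Proposition 5** (Length of the path). *If $\Omega\le\vartheta$, then $\int_{t^*+\varepsilon T}^{t^0}(v+g)\le36\,\mathcal N(\Omega)$.*

The other two concern the problems of Section 4. Here $\xi_i(t)$ and $b_l(t)$ are coordinates of the exact center $x(t)$.

**Proposition 6** (Speed limits). *Each iteration $t\mapsto t^+$ of any run satisfies*

(a) $\ln(t/t^+)\le C/\sqrt\vartheta$;

(b) $|\xi_i(t^+)-\xi_i(t)|\le C/\sqrt w$ *for all $i$*;

(c) $|\ln b_l(t^+)-\ln b_l(t)|\le C/\sqrt\Omega$ *for all $l$, provided that $\Omega\ge C_0$.*

**Proposition 7** (Motion of the denominators). *Let $\Omega\le w$ and $h\le10^{-3}$. If $0\le\tau<\tau'\le(JN-1)h$ and $3h\le\tau'-\tau\le0.02$, then*
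$$\max_i|\xi_i(e^{-2\tau})-\xi_i(e^{-2\tau'})|\ge0.01 .$$

## 6. Complexity analysis

### 6.1. Upper bound

**Theorem 8.** *Under* A–D *and for $1\le\Omega\le\vartheta$, every long-step run reaches accuracy $\varepsilon$ in $O(1)\mathcal N(\Omega)$ iterations. In particular:*

(i) *for the weight $\Omega=\vartheta/\vartheta_K$ of* [8], *it takes $O(1)\sqrt{\vartheta\vartheta_K}\,L$ iterations;*

(ii) *if $\Theta$ is uniform and the weight is $\Omega_*=\vartheta\min\{1,L/(\vartheta_K\ln\Theta)\}$, it takes $O(1)\sqrt{\vartheta L(L+\vartheta_K\ln\Theta)}$ iterations.*

**Proof.** All iterations before the last stay above $t^*+\varepsilon T$. By Propositions 4 and 5 there are at most $320\cdot36\,\mathcal N(\Omega)$ of them. Substituting the two weights into (2) gives (i) and (ii). □

The line search is essential. Take $B\equiv(1,\dots,1)$, $A(x)=(x;-x)$, $G$ the unit ball and $m=\vartheta$. Then $M\ge\vartheta/t$, so the short step of [8, (41)] is at most $0.05\,t/\vartheta$. It needs order $\vartheta$ iterations per digit, against $O(\sqrt\vartheta)$ in (i).

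Theorem 8 does not include the one-time cost of reaching a close pair. That is the standard centering stage for the barrier $F_{t^0}$, whose parameter is $3\vartheta+\Omega\vartheta_K$; see [9, Section 3.2].

### 6.2. Lower bounds

**Theorem 9.** *Consider a problem of Section 4, and let $\varepsilon\le\frac12$ and $\ln(1/\varepsilon)\le J$. The latter condition is void in the infinite version. Every run reaching accuracy $\varepsilon$ makes at least*

(i) $C^{-1}\sqrt\vartheta\,\ln(1/\varepsilon)$ *iterations, for every $\Omega\ge1$;*

(ii) $C^{-1}\sqrt{\vartheta N}\,\ln(1/\varepsilon)$ *iterations, if $\Omega\le\vartheta/N$;*

(iii) $C^{-1}\sqrt\Omega\,k\ln\Theta$ *iterations, if $\Omega\ge C_0$.*

**Proof.** Item (i) is immediate from Proposition 6(a).

(ii) If $h>10^{-3}$, then $N$ is bounded and (i) applies. Let $h\le10^{-3}$. By Proposition 6, one iteration increases $\tau$ by at most $0.01$. Also, there is an integer $q\ge C^{-1}\sqrt w$ such that $q$ iterations change each $\xi_i(t)$ by less than $0.01$.

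Starting from any $\tau\le\frac12\ln(1/\varepsilon)$, up to $q$ consecutive iterations increase $\tau$ by less than $3h$. Otherwise, at the first moment when the increase reaches $3h$ it is at most $0.013$, contradicting Proposition 7. So the run has at least $q\lfloor\ln(1/\varepsilon)/(6h)\rfloor\ge C^{-1}\sqrt w\,N\ln(1/\varepsilon)$ iterations.

(iii) Let $k\ge1$ and $t_{k+1}=\frac12$. For $t\ge t_l$, stationarity in $b_l$ gives $1/(1-b_l)\ge1/b_l$, so $b_l(t)\ge\frac12$. For $t\le t_{l+1}$, the constraint $(t-t_l)b_l+2/\Theta\ge0$ gives $b_l(t)\le4k/\Theta$. Thus, across the window $[t_{l+1},t_l]$, $\ln b_l(t)$ falls by at least $\ln(\Theta/8k)\ge\frac12\ln\Theta$.

By Proposition 6(c), at least $C^{-1}\sqrt\Omega\ln\Theta$ iterations meet this window, and no iteration covers it. Each iteration therefore meets at most two windows. Summing over $l$ proves (iii). □

**Corollary 10.** *Let $\vartheta_K\ge8$ and $\vartheta_H$ be integers with $C_0\vartheta_K\ln^2\vartheta_K\le\vartheta_H\le\vartheta$. Among the problems with these barrier parameters and $H=K=\mathbb R_+^{\vartheta_H}$ there are the following.*

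(a) *A problem with denominators in $[\frac12,\frac32]$ on which, for the weight of* [8] *and every $\varepsilon\le\frac12$, every run needs $C^{-1}\sqrt{\vartheta\vartheta_K}\ln(1/\varepsilon)$ iterations.*

(b) *Given $\vartheta_K^2\le\Theta\le1/\varepsilon$ and $\Omega\in[\vartheta/\vartheta_K,\vartheta]$, a problem with uniform $\Theta$ on which every run needs $C^{-1}\mathcal N(\Omega)$ iterations.*

(c) *Given $\vartheta_K^2\le\Theta\le1/\varepsilon$, a problem with uniform $\Theta$ on which every run, with any weight $\Omega\ge1$, needs $C^{-1}\sqrt{\vartheta L(L+\vartheta_K\ln\Theta)}$ iterations.*

*If only $C_0\vartheta_K\le\vartheta_H\le\vartheta$, the three bounds hold after division by $\ln\vartheta_K$.*

**Proof.** We use the infinite version with $m=\vartheta_H$. In each case $N+3k\le\vartheta_K$, so $F_K$ is a $\vartheta_K$-s.-c.b.

For (a), take $k=0$ and the largest even $N\le\vartheta_K$, and apply Theorem 9(ii).

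For (b), take $k=\lfloor\vartheta_K/8\rfloor$ and the largest even $N\le\max\{2,\vartheta/(2\Omega)\}$. Note that $L\le2\ln(1/\varepsilon)$ and $\Omega\ge C_0$. The first term of (2) comes from Theorem 9(ii), or from 9(i) if $N=2$. The second comes from 9(iii).

For (c), take the problem built in (b) for $\Omega_*$. For $\Omega\le\Omega_*$, Theorem 9(i) and (ii) give order $\vartheta L/\sqrt{\Omega_*}$. For $\Omega\ge\Omega_*$, Theorem 9(i) and (iii) give order $\sqrt\vartheta L+\sqrt{\Omega_*}\,\vartheta_K\ln\Theta$. Both are at least a constant times the claimed bound.

For the last statement, replace $N$ by the largest even integer not exceeding $\max\{2,N/\ln^2\vartheta_K\}$. □

**Remark 11** (*Explicit and polyhedral problems*). In the explicit version with $k=0$ and $N$ of order $\vartheta/\ln^4\vartheta$, the method needs order $\vartheta/\ln^2\vartheta$ iterations per digit, for a number of digits superpolynomial in $\vartheta$.

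The quadratic constraints serve only to limit the steps; the path is long without them. In the explicit version with $k=0$, delete the clock variables, replace its ratios by $0/1$, and replace the two terms containing $r_i$ by $-\ln(1-2\xi_i)-\ln(1+2\xi_i)$. Now $G$ is a polytope, and the proof of Proposition 7 is unchanged. Since $v\ge\sqrt{2\Omega}\,|\dot\xi_i|$, for $\Omega=\vartheta/N$, $h\le10^{-3}$ and $\varepsilon$ as in Theorem 9 the path has length at least $C^{-1}\sqrt{\vartheta N}\ln(1/\varepsilon)$.

**Remark 12** (*Other routes and directions*). Add a variable $x_0$ with barrier $-\ln(1-x_0^2)$, and a cut involving only $x_0$. Then $F_t$ splits, so Theorem 9 holds for every route from $t=1$ on the resulting two-parameter surface of [8] along which $t$ does not increase.

Theorem 9 also bounds the number of segments of any polygonal line from $t=1$ to $t\le\varepsilon$ along which $t$ does not increase and the residual stays at most $\hat\kappa$. Indeed, the direction of a step is used only in Lemma A.3, and the note after that lemma covers such segments.

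We do not know whether the factor $\ln\vartheta_K$ lost when $\vartheta_H$ and $\vartheta_K$ are comparable can be removed. Corollary 10 does not cover $\vartheta_H<C_0\vartheta_K$.

## Appendix

Put $|d|_K=(\Omega\,d^{\mathrm T}\nabla^2F_K(x)d)^{1/2}$. For any scalar $\alpha$ this is the norm of the second block of $\alpha U_t+U_xd$, so $|d|_K\le\|\alpha U_t+U_xd\|$. Let
$$\nu=\min_d\|U_t+U_xd\|,\qquad \ell=\nu+g .$$
The first three estimates below are essentially those of [8, Lemma A.1].

**Lemma A.1.** *At every strictly feasible pair and for all $d$,*
$$\|U_t\|\le M,\qquad |y^{\mathrm T}\beta d|\le g|d|_K,\qquad\|U_{tx}d\|\le g|d|_K,\qquad \nu\le v\le\ell .$$

**Proof.** If $|d|_K<\sqrt\Omega$, then $B(x)\pm\beta d\in K$ by P.1. Hence P.3 gives $\|U_t\pm U_{tx}d\|\le M\pm y^{\mathrm T}\beta d$. The first three estimates follow by taking $d=0$, by nonnegativity of the right-hand sides, and by the triangle inequality, respectively.

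Let $\dot u=U_t+U_x\dot x$. The definition of $\dot x$ says that
$$U_x^{\mathrm T}\mathcal F''\dot u=\beta^{\mathrm T}y.\tag{8}$$
Let $U_xd$ be the $\mathcal F''$-orthogonal projection of $\dot u$ on the range of $U_x$. Then $v^2=\nu^2+\|U_xd\|^2$. By (8), $\|U_xd\|^2=y^{\mathrm T}\beta d\le g\|U_xd\|$, which gives the last estimate. □

**Lemma A.2.** *If $\|U(t',x')-U(t,x)\|\le\frac12$ and $|t'-t|\,g\le1$, with the norm and $g$ taken at $(t,x)$, then $\ell(t',x')\le4\ell(t,x)$.*

**Proof.** Primes refer to $(t',x')$. Let $d=x'-x$, so that $|d|_K\le\frac12$. By P.1, $(y'-y;0;0;0)$ has dual norm at most 1. Lemma A.1 and $g\le M$ give
$$M'=M+y^{\mathrm T}\beta d+(y'-y)^{\mathrm T}(B(x)+\beta d)\le M+\tfrac g2+M+\tfrac g2\le3M .$$
Let $d_0$ attain the minimum defining $\nu$, so that $|d_0|_K\le\nu$. We have
$$U_t'+U_x'd_0=U_t+U_xd_0+U_{tx}d+(t'-t)U_{tx}d_0 .$$
The norm of this vector at $(t,x)$ is at most $2\nu+g/2$. By P.1, $\nu'\le4\nu+g$. Adding $g'\le3g$ finishes the proof. □

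**Proof of Proposition 4.** We first show that every $\delta\le0.1/\ell(t,x)$ is accepted. For such $\delta$ we have $\|\Delta s\|^*=\|\Delta u\|\le\kappa+\delta v\le0.3$. Put $u=U(t,x)$ and $s=\mathcal F'(u)$. Then $u^+-u=\Delta u-\delta U_{tx}\Delta x$, and Lemma A.1 gives $\delta\|U_{tx}\Delta x\|\le\delta g\|\Delta u\|\le0.03$. The last term of $s^+$ has dual norm
$$\delta\max\{\Delta s^{\mathrm T}U_{tx}d\mid d^{\mathrm T}Qd\le1\}\le\delta g\|\Delta s\|^*\le0.03 .$$
Thus $\|u^+-u\|\le0.33$ and $\|s^+-s\|^*\le0.33$. Apply P.1 to $\mathcal F$ and $\mathcal F_*$, and use $\mathcal F(u)+\mathcal F_*(s)=s^{\mathrm T}u$. The left-hand side of (3) is then at most
$$2\rho(0.33)-(s^+-s)^{\mathrm T}(u^+-u)<1 .$$

Consequently, the stepsize of a long-step run satisfies $\delta\,\ell(t,x)\ge0.05$. Let $I=\int_{t-\delta}^t(v+g)$; we may assume $I\le0.1$. Choose $t'\in[t-\delta,t]$ with $\delta(v(t')+g(t'))\le I$.

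The arc between $U(t',x(t'))$ and $U(t,x(t))$ has length at most $0.1$. By P.1 its ends differ by at most $0.2$ in the norm at the former. Apply Lemma A.2 first to these two points. Then apply it to $(t,x(t))$ and $(t,x)$, which P.2 permits. We get
$$\ell(t,x)\le16\,\ell(t',x(t'))\le16I/\delta,$$
whence $I\ge0.05/16$. □

**Proof of Proposition 5.** *Increment of $f$.* We refine the comparison in the proof of [8, Theorem 14] by treating $F_K$ separately. Let
$$x^0=x(t^0),\qquad t=t^*+\eta T\ \ (0<\eta\le1),\qquad q=\frac{\eta}{\eta+\Theta},\qquad x_q=qx^0+(1-q)x^* .$$
Then $U(t,x_q)$ equals $qU(t^0,x^0)+(1-q)U(t^*,x^*)$, except that the vector
$$qT\,[\Theta B(x^*)-(1-\eta)B(x^0)]\in K$$
is added to the first block. So $x_q\in\operatorname{Dom}F_t$. By P.3 and P.4, the three terms other than $\Omega F_K$ together exceed their value at $(t^0,x^0)$ by at most $3\vartheta\ln(1/q)$.

The point $z=(\Theta x^*-x^0)/(\Theta-1)$ lies in $G_K$, and $x_q$ is a convex combination of $z$ and $x^0$ in which $x^0$ has weight at least $1/\Theta$. By P.4, $F_K(x_q)\le F_K(x^0)+\vartheta_K\ln\Theta$. Taking $\eta=\varepsilon/2$ gives
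$$\int_{t^*+\varepsilon T/2}^{t^0}M\le\Delta:=3\vartheta\ln(1+2\Theta/\varepsilon)+\Omega\vartheta_K\ln\Theta\le9\sqrt\Omega\,\mathcal N(\Omega).$$

*Speed.* Let dots denote derivatives along the path. The first block of $\mathcal F''\dot u$ is $-\dot y$, so (8) gives
$$v^2=y^{\mathrm T}\beta\dot x-\dot y^{\mathrm T}B(x)=-\dot M+2y^{\mathrm T}\beta\dot x\le-\dot M+2gv .$$
Hence $(v-g)^2\le g^2-\dot M$, and $v+g\le2g+(g^2-\dot M)^{1/2}$.

Put $M_0=\Delta/T$, and choose $t'\in[t^*+\varepsilon T/2,\,t^*+\varepsilon T]$ with $M(t')\le2M_0/\varepsilon$. With integrals over $[t',t^0]$, we have $\int g\le\Delta/\sqrt\Omega$ and
$$\Big(\int(g^2-\dot M)^{1/2}\Big)^2\le\int(M+M_0)\int\frac{g^2-\dot M}{M+M_0}\le2\Delta\Big(\frac\Delta\Omega+\ln\Big(1+\frac2\varepsilon\Big)\Big)\le\frac{8\Delta^2}{3\Omega}.$$
The last step uses $\Omega\le\vartheta$. Therefore $\int(v+g)\le4\Delta/\sqrt\Omega$. □

The rest of the Appendix concerns the problems of Section 4.

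**Lemma A.3.** *Suppose that a coordinate $r$ enters $F_t$ only through*
$$-\ln(r-p^2)-W\ln(Y-r)-\chi\ln(2-r),\qquad W\ge1,\quad\chi\in\{0,1\},$$
*where $p$ is a coordinate and $Y\le1$ is $t$, another coordinate, or a constant. Let a close pair have a strictly feasible forecast, whose values are marked by bars. Then*
$$(\bar p-p)^2\le3(Y+\bar Y)/W .$$

**Proof.** Put $\alpha=r-p^2$, $d=Y-r$ and $X=W/d+\chi/(2-r)$. Then $\partial_rF=X-1/\alpha$ and $\partial_r^2F\le(X+1/\alpha)^2$. Closeness gives $X-1/\alpha\le0.2(X+1/\alpha)$, so $W\alpha/d\le\frac32$.

Let $\Delta\alpha=\Delta r-2p\,\Delta p$ be the linearized change of $\alpha$. The Taylor expansion of $\partial_rF$ vanishes at the forecast:
$$-\frac1\alpha+\frac{\Delta\alpha}{\alpha^2}+\frac{W(2d-\bar d)}{d^2}+\chi\,\frac{2-r+\Delta r}{(2-r)^2}=0 .$$
The last term is nonnegative because $r,\bar r\in(0,1)$. Hence $\Delta\alpha\le\alpha+W\alpha^2\bar d/d^2$. Feasibility of the forecast means $\alpha+\Delta\alpha-(\Delta p)^2>0$, so
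$$(\Delta p)^2\le2\alpha+W\alpha^2\bar d/d^2\le\big(3d+\tfrac94\bar d\big)/W .\qquad\square$$

The same conclusion, with $C$ in place of 3, holds for any feasible segment whose midpoint has residual at most $\hat\kappa$. At the midpoint $\alpha\ge(\Delta p)^2/4$. On the other hand, $-\ln\alpha-W\ln(Y-r)$ is minimized over $r$ at $\alpha_*=(Y-p^2)/(W+1)$, and the $\chi$-term varies by at most $\ln2$. So $\alpha/\alpha_*-1-\ln(\alpha/\alpha_*)\le\hat\kappa+\ln2$, which forces $\alpha\le CY/W$ at the midpoint.

**Proof of Proposition 6.** Both the current pair and its forecast have residual at most $\hat\kappa$.

(b) Minimizing over $r_i$ turns the two terms containing it into $-(\frac w8+1)\ln(1-4\xi_i^2)$ plus a constant. This function has second derivative at least $w$. Thus, at each of the two pairs, $\xi_i$ is within $\sqrt{2\hat\kappa/w}$ of its value at the corresponding center. By Lemma A.3 with $Y=\frac14$ and $W=w/8$, the forecast changes $\xi_i$ by at most $\sqrt{12/w}$.

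(a) and (c). In the clock and in each cliff, two variables, which we call $p,r$, enter $F_t$ through
$$-\ln(r-p^2)-W\ln(Y-r)-W'\ln p .$$
For the clock, $Y=t$, $W\in[\vartheta/2,\vartheta]$ and $W'=\vartheta/8$; there is also the term $-\ln(2-r)$, which varies by at most $\ln2$. For a cliff, $Y=b_l$ and $W=W'=\Omega+\Omega_H$.

Minimizing the displayed function over $r$ gives $-(W+1)\ln(Y-p^2)-W'\ln p$ plus a constant. Its second derivative in $p$ is at least $W'/Y$. Its minimizer is $\gamma\sqrt Y$, where $\gamma^2=W'/(W'+2W+2)\ge1/25$. So at both pairs $|p-\gamma\sqrt Y|\le C\sqrt{Y/W'}$. Together with Lemma A.3 this yields
$$\big|\sqrt{\bar Y}-\sqrt Y\big|\le C\big(\sqrt{\bar Y}+\sqrt Y\big)/\sqrt{W'} .$$
Since $W'$ is large, $|\ln(\bar Y/Y)|\le C/\sqrt{W'}$. This proves (a).

For (c), note that $F_t+\Omega\ln b_l$ is convex. Hence the residual is at least $\Omega(\omega-1-\ln\omega)$, where $\omega=b_l/b_l(t)$. So at both pairs $\ln b_l$ is within $C/\sqrt\Omega$ of its value at the center, and (c) follows. □

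**Lemma A.4.** *Let $\Omega\le w$, $h\le10^{-3}$, and $t=e^{-2\tau}$ with $0\le\tau\le(JN-1)h$. Let $z$ be either $z_0$ or $z_1$ at the center $x(t)$. Let $d$ be the distance from $\tau$ to the nearest knot $jh$, $0\le j<JN$, with $j$ of the corresponding parity. Then*
$$z/\sqrt t\ge1+(d-h/10)/8 .$$

**Proof.** Write $z=\sqrt t(1+\eta)$ and suppose that $\eta<(d-h/10)/8$. Since $d\le h$, we have $\eta<h/8$. For each $i$ of the given parity, put
$$\Lambda_i=\Psi_i-\Omega_H\ln\big(t(1+\xi_i)-a_i\big)-\Omega_H\ln\big(t(1-\xi_i)\big).$$
By (6), this is a s.-c.b. with parameter at most $w\sigma_0^2$, where $\sigma_0=1/(10\ln N)$. After elimination of $r_i$, the other terms of $F_t$ containing $\xi_i$ add up, apart from a constant, to
$$R(\xi)=-\Omega\ln(1-\xi^2)-\big(\tfrac w8+1\big)\ln(1-4\xi^2).$$
This function is convex and nonnegative, and $R(\xi)\le3w\xi^2$ for $|\xi|\le\frac14$.

Let $\pi_i=\partial_z\Lambda_i$ at the center. There $\partial_\xi\Lambda_i=-R'(\xi_i)$, the derivatives of $\Lambda_i$ in its remaining variables vanish, and
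$$\sqrt t\,\sum_i\pi_i=\frac{\vartheta}{8(1+\eta)}\ge\frac\vartheta9 .\tag{9}$$

We bound each $\pi_i$ by a test point. Let $d_i=|u_j|$ for the knot with $j\equiv i\bmod N$ nearest to $\tau$. For $0<\sigma\le\frac14$, let $\xi'=\pm\sigma$ have the sign of this $u_j$, and put
$$a'=t(1+\xi'),\qquad z'=\sqrt t\,(1+\sigma d_i).$$
For this point, inequality (5) is equivalent to (7). It holds at the nearest knot, because $\cosh u+\sigma|\sinh u|\ge1+\sigma|u|$. Every other knot of $P_i$ has $|u|\ge\max\{120,d_i\}$, and there $\cosh u-\frac14|\sinh u|\ge1+|u|/4$. So $(a',\xi',z')$, with suitable extra variables in the explicit version, lies in $\operatorname{cl}\operatorname{Dom}\Lambda_i$. By P.4 and the convexity of $R$,
$$\sqrt t\,\pi_i(\sigma d_i-\eta)\le w\sigma_0^2+R'(\xi_i)(\xi'-\xi_i)\le w\sigma_0^2+3w\sigma^2 .\tag{10}$$

Rank the indices $i$ by increasing $d_i$, with ranks $l=0,1,\dots$. For rank $0$ we have $d_i=d$, and we take $\sigma=\frac14$. Then $\sigma d-\eta\ge h/80$, and (10) gives $\sqrt t\,\pi_i\le20w/h$.

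Knots of one parity are $2h$ apart, so rank $l\ge1$ has $d_i\ge lh$. Take $\sigma=\max\{1/(4l),\sigma_0\}$. Then $\sigma d_i-\eta\ge\sigma lh/2$, and (10) gives
$$\sqrt t\,\pi_i\le\frac{8w\sigma}{lh}\le\frac wh\Big(\frac2{l^2}+\frac{8\sigma_0}l\Big).$$
Summing over all ranks, we obtain
$$\sqrt t\sum_i\pi_i\le\frac wh\big(20+3.3+8\sigma_0(1+\ln N)\big)<\frac{25w}h=\frac{25\vartheta}{240},$$
which contradicts (9). □

**Proof of Proposition 7.** The distances from $\tau$ to the nearest even knot and the nearest odd knot add up to $h$. Choose the parity for which this distance is at least $h/2$. Let $jh$ be the next knot of that parity after $\tau$, and let $i\equiv j\bmod N$. Then $u=jh-\tau\in[h/2,3h/2]$.

Lemma A.4 gives $z/\sqrt t\ge1+h/20$ at $\tau$. Hence, by (7),
$$\xi_i(e^{-2\tau})\ge\frac{h/20}{\sinh u}-\tanh\frac u2\ge0.032 .$$
At $\tau'$ we have $u'=jh-\tau'\in[-0.02,-3h/2]$, and Lemma A.4 gives $z/\sqrt t\ge1-h/80$. Hence, by (7) again,
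$$\xi_i(e^{-2\tau'})\le\frac{h/80}{\sinh|u'|}+\tanh\frac{|u'|}2\le\frac1{120}+0.01<0.019 .$$
The two values differ by more than $0.01$. □
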